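\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\newtheorem{Exm}{Example}
\newcommand{\nx}{\mathord{\bigcirc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NSPACE}{\mathrm{NSPACE}}
\newcommand{\DTIME}{\mathrm{DTIME}}

\title{A Corrected Decision Procedure for Linear Time Mu-Calculus,\\
with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Duan and Tian state that a guarded formula of linear time
$\mu$-calculus ($\nu$TL) is satisfiable iff its Present Future form Graph
(PFG) has a $\nu$-path, and infer that satisfiability is decidable in time
$2^{O(n)}$ for formulas of size $n$. We show that this characterization is
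false. We then give a short proof of a corrected one, valid for all closed
formulas, which yields time $2^{O(n\log n)}$. This weaker bound also follows
from known constructions for parity automata, but our proof needs no
determinization, no decomposition of runs and no breakpoint construction.
Graphs that describe all models by a $\nu$-path condition need
$2^{\Omega(n\log n)}$ nodes in the worst case. We neither prove nor refute
that some other algorithm achieves time $2^{O(n)}$. We show that one does iff
$\NSPACE(N)\subseteq\DTIME(2^{O(N/\log N)})$.

\medskip\noindent
\textbf{Index Terms:} linear time $\mu$-calculus, satisfiability, decision
procedure, progress measure, model checking.
\end{abstract}

\section{Introduction}

Linear time $\mu$-calculus ($\nu$TL) \cite{BKP} describes infinite words by
means of a next operator and nested least and greatest fixpoints. Its
satisfiability and model checking problems are PSPACE-complete \cite{Vardi}.
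Local consistency of a candidate model is easy to check. The difficulty is to
exclude, with little memory, every thread of formulas that postpones a least
fixpoint forever.

Streett and Emerson \cite{SE} isolated this condition. For formulas of size
$n$, Vardi \cite{Vardi} obtained a procedure running in time $2^{O(n^4)}$, and
the methods of \cite{Kaivola,BEM,DHL} run in time $2^{O(n^2\log n)}$. Optimal
complementation of parity automata \cite{CZ,SV} gives $2^{O(n\log n)}$. Liu,
Duan and Tian \cite{LDT} claim $2^{O(n)}$ for guarded formulas. They mark the
edges of a Present Future form Graph (PFG) with sets of variables, and their
main theorem \cite[Theorem~4]{LDT} says that a formula is satisfiable iff this
graph contains a suitably marked path, called a $\nu$-path.

That theorem cannot be proved as stated, because the formula in Fig.~2 of the
same paper is a counterexample. We therefore prove a corrected theorem, with a
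larger graph. Each subformula receives one mark, a word from a small tree. The
marks obey a single inequality, and a path is accepted if infinitely often all
its marks are leaves. To obtain marks from a model, we pick positions along
which the usual signatures do not decrease, and take the tree spanned by the
signatures at such a position. The only semantic result that we quote is the
characterization of models by pre-models (Lemma~\ref{lem:SE}), which involves
no size bound.

The contributions are the following.
\begin{itemize}
\item We refute the satisfiability and model checking theorems of \cite{LDT}
(Proposition~\ref{prop:false}).
\item We give a short proof of a corrected characterization for all closed
formulas, guarded or not (Theorem~\ref{thm:main}). It gives satisfiability in
time $2^{O(n\log n)}$, and model checking in time $|R|\cdot2^{O(n\log n)}$ for
a Kripke structure with $|R|$ transitions. Here the proof is the contribution;
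the bounds are known.
\item We show that no choice of marks makes the $\nu$-paths of graphs with
$2^{o(n\log n)}$ nodes describe exactly the models of every guarded formula
(Theorem~\ref{thm:graphs}).
\item We show that the time bound $2^{O(n)}$ for guarded satisfiability, by any
method, is equivalent to $\NSPACE(N)\subseteq\DTIME(2^{O(N/\log N)})$
(Theorem~\ref{thm:space}). We leave this undecided. A proof would give
$\mathrm{NL}\ne\mathrm{P}$ and a disproof would give
$\mathrm{P}\ne\mathrm{PSPACE}$.
\end{itemize}

Sections~\ref{sec:pre} and~\ref{sec:pf} fix the notation.
Section~\ref{sec:pfg} gives the counterexample and the new graph.
Section~\ref{sec:dec} contains the main proof and the decision procedure, and
Section~\ref{sec:mc} treats model checking. The lower bounds are in
Section~\ref{sec:low}. Section~\ref{sec:rel} compares the proof with earlier
ones, and Section~\ref{sec:con} concludes.

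\section{Preliminaries}\label{sec:pre}

\subsection{Syntax and Semantics of $\nu$TL}

Formulas are given by
\[
\phi::=p\mid\neg p\mid X\mid\phi\vee\phi\mid\phi\wedge\phi\mid\nx\phi
\mid\mu X.\phi\mid\nu X.\phi ,
\]
where $p$ belongs to a set $\mathcal P$ of propositions and each variable $X$
is bound at most once. A formula is \emph{guarded} if a $\nx$ lies between each
occurrence of a variable and its binder. A \emph{structure} is a map
$\mathcal K:\mathbb N\to2^{\mathcal P}$. A formula denotes a set of positions
of $\mathcal K$ in the usual way: $\nx\psi$ holds at $t$ iff $\psi$ holds at
$t+1$, and $\mu$ and $\nu$ denote least and greatest fixpoints. We call
$\mathcal K$ a \emph{model} of a closed formula that holds at position $0$.
Since truth depends only on the future, a closed formula is satisfiable iff it
has a model.

\subsection{Priorities}

Fix a closed formula $\phi$. Let $Q$ be the set of its subformula occurrences,
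that is, the nodes of its syntax tree. The \emph{size} of $\phi$ is $n=|Q|$.
List the variables as $X_1,\dots,X_\ell$, with outer binders before the binders
inside them, and put $d=2\ell+2\le2n$. An occurrence of $X_i$ has
\emph{priority} $2i-1$ if $X_i$ is bound by $\mu$, and $2i$ if it is bound by
$\nu$. All other members of $Q$ have priority $d$. We write $\pi(q)$ for the
priority of $q$.

\section{PF Forms and Pre-models}\label{sec:pf}

Unfolding a formula for one step gives a disjunction of terms, each with a
present part and a future part. We record one such term together with the way
it was derived.

\begin{Def}
A \emph{PF form} is a set $F\subseteq Q$ with a choice of one argument for each
disjunction in $F$, such that $F$ is closed under the following \emph{arcs}:
from a conjunction to both arguments, from a disjunction to the chosen
argument, from a fixpoint formula to its body, and from a variable to the
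fixpoint formula that binds it. Its \emph{present part} is the set of literals
in $F$, and its \emph{future part} is $\{\psi:\nx\psi\in F\}$.
\end{Def}

A \emph{pre-model} of $\phi$ on $\mathcal K$ is a sequence $F_0,F_1,\dots$ of
PF forms such that $\phi\in F_0$ and, for every $t$, the present part of $F_t$
holds at $t$ and its future part is contained in $F_{t+1}$. We view it as a
graph on the vertices $(q,t)$ with $q\in F_t$. The arcs are those of each
$F_t$, together with the arcs $(\nx\psi,t)\to(\psi,t+1)$. A vertex $(q,t)$ and
the arcs leaving it have priority $\pi(q)$. A \emph{trace} is an infinite path
in this graph. It is \emph{bad} if the least priority that occurs infinitely
often on it is odd.

\begin{Lem}[\cite{SE,EJ}]\label{lem:SE}
$\mathcal K$ is a model of $\phi$ iff $\phi$ has a pre-model on $\mathcal K$
with no bad trace.
\end{Lem}

This is the standard game semantics of the $\mu$-calculus: such a pre-model is
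a positional winning strategy for the verifier.

\section{Present Future Form Graph}\label{sec:pfg}

\subsection{Sets of Variables as Marks}

The nodes of the graph $G_\phi$ of \cite{LDT} are conjunctions of formulas, and
its edges are the terms of their one-step unfoldings. An edge is marked with
$X$ when its target has a conjunct $\nx^i\mu X.\psi$ or $\nx^i\nu X.\psi$,
$i\ge0$, that arises otherwise than by unfolding an enclosing greatest
fixpoint. A path ending in a loop is a \emph{$\nu$-path} if, for each
$\mu$-variable $X$ marked on the loop, some edge of the loop carries neither
$X$ nor a variable depending on $X$ \cite[Definition~5]{LDT}.

\begin{Prop}\label{prop:false}
The guarded formula $\theta=\nu Z.\nx(\nx(\mu Y.(p\vee\nx Y))\wedge Z)$ is
satisfiable, but $G_\theta$ has no $\nu$-path.
\end{Prop}

\begin{proof}
The structure in which $p$ always holds is a model. Writing $Y$ and $Z$ for
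their fixpoint formulas, the nodes of $G_\theta$ and their unfoldings are
\[
n_0=Z\equiv\nx n_1,\qquad n_1=\nx Y\wedge Z\equiv\nx n_2,\qquad
n_2=Y\wedge\nx Y\wedge Z\equiv(p\wedge\nx n_2)\vee\nx n_2 .
\]
The only edges on cycles are the two loops at $n_2$. Both are marked with $Y$,
since the conjunct $\nx Y$ produces $Y$. This is exactly the graph drawn in
\cite[Fig.~2]{LDT}, where both loops carry $\{Z,Y\}$. As $Y$ is a
$\mu$-variable, there is no $\nu$-path.
\end{proof}

The model checking theorem \cite[Theorem~11]{LDT} fails for the same reason.
The one-state Kripke structure labelled $p$ violates $\neg\theta$, yet its
product with $G_\theta$ has no $\nu$-path. These marks confuse one obligation
that lasts forever with infinitely many finite obligations that overlap.

\subsection{Words as Marks}

A \emph{word} is a sequence of at most $d$ ordinals. Let $u|k$ be the prefix of
$u$ of length $\min(k,|u|)$. We order words linearly: append $-\infty$ to words
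of odd length and $+\infty$ to words of even length, and compare
lexicographically. Thus a word of odd length lies below all its proper
extensions, and a word of even length lies above them. The empty word $\eps$ is
the greatest word, and the words of length $d$ are well-ordered. We have
\begin{equation}\label{eq:trunc}
(u|k)|k'=u|\min(k,k'),\qquad\qquad u\le u'\ \Longrightarrow\ u|k\le u'|k .
\end{equation}
The implication holds because, if $u|k\ne u'|k$, the same position decides both
comparisons.

A \emph{tree} is the set of all prefixes of between $1$ and $n$ words of length
$d$, its \emph{leaves}, in which the children of every inner word $u$ are
numbered consecutively as $u0,u1,\dots$. A map $\lambda$ from the vertices of a
PF form or pre-model to a tree is a \emph{marking} if
\begin{equation}\label{eq:mark}
\lambda(v')\le\lambda(v)|\pi(v)\qquad\text{for every arc }v\to v' .
\end{equation}

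\subsection{Definition of the Ordered PFG}

Call a PF form \emph{admissible} if its present part is consistent and no cycle
of its arcs has odd least priority.

\begin{Def}
The \emph{ordered PFG} $H_\phi$ has as nodes the triples $(T,F,\lambda)$, where
$T$ is a tree, $F$ is an admissible PF form and $\lambda:F\to T$ is a marking.
There is an edge $(T,F,\lambda)\to(T,F',\lambda')$ if
\[
\psi\in F'\quad\text{and}\quad\lambda'(\psi)\le\lambda(\nx\psi)
\qquad\text{for all }\nx\psi\in F .
\]
A node is \emph{initial} if $\phi\in F$, and \emph{full} if all its marks have
length $d$. An infinite path from an initial node is \emph{accepting} if it
visits full nodes infinitely often. It \emph{matches} $\mathcal K$ if, for every
$t\ge0$, the present part of its node number $t$ holds at position $t$.
\end{Def}

Since $\pi(\nx\psi)=d$, the condition on edges is an instance of
\eqref{eq:mark}. So a path from an initial node that matches $\mathcal K$ is
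just a pre-model on $\mathcal K$, made of admissible PF forms, with a marking
in one tree.

\subsection{Finiteness of the Ordered PFG}

\begin{Lem}\label{lem:size}
$H_\phi$ has at most $(18n^3)^n$ nodes.
\end{Lem}

\begin{proof}
A tree is determined by the list of lengths of the longest common prefixes of
consecutive leaves. Hence there are at most $\sum_{i<n}d^i\le(2n)^n$ trees.
Each has at most $nd+1\le3n^2$ words, so a PF form has at most $(3n^2)^n$
markings in it. There are at most $3^n$ PF forms.
\end{proof}

\section{Decision Procedure Based on the Ordered PFG}\label{sec:dec}

\subsection{Accepting Paths}

\begin{Thm}\label{thm:main}
A structure $\mathcal K$ is a model of a closed $\nu$TL formula $\phi$ iff it
is matched by an accepting path of $H_\phi$. In particular, $\phi$ is
satisfiable iff $H_\phi$ has an accepting path.
\end{Thm}

\begin{proof}
($\Rightarrow$) By Lemma~\ref{lem:SE}, take a pre-model on $\mathcal K$ with no
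bad trace. Its PF forms are admissible, so it remains to mark it.

\emph{Signatures.} Write $v\leadsto_k v'$ if there is a nonempty path from $v$
to $v'$ whose arcs have least priority $k$. For odd $k$ there is no infinite
$\leadsto_k$-chain, since it would form a bad trace. So we can define ordinals
\[
\zeta_k(v)=\sup\{\zeta_k(v')+1: v\leadsto_k v'\}\quad(k\text{ odd}),\qquad
\zeta_k(v)=0\quad(k\text{ even})
\]
for all $v\in Q\times\mathbb N$, with $\sup\emptyset=0$. Let $\zeta(v)$ be the
word $\zeta_1(v)\cdots\zeta_d(v)$. Then
\begin{equation}\label{eq:sig}
v\leadsto_k v'\ \Longrightarrow\ \zeta(v')\le\zeta(v)|k .
\end{equation}
Indeed, for $j\le k$, $v'\leadsto_j v''$ implies $v\leadsto_j v''$, so
$\zeta_j(v')\le\zeta_j(v)$. For even $k$ this suffices, because $\zeta(v)|k$
lies above its extensions. For odd $k$ we have in addition
$\zeta_k(v')<\zeta_k(v)$.

\emph{Checkpoints.} Let $T_t$ be the set of prefixes of the words $\zeta(q,t)$,
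$q\in Q$. Renumbering the children of each word in increasing order gives a
bijection $\rho_t$ from $T_t$ onto a tree. It preserves length, truncation and
order. There are only finitely many possibilities for the map
$q\mapsto\rho_t(\zeta(q,t))$, so it equals one map $f$ for infinitely many $t$.
Let $T$ be the tree with leaves $f(Q)$. Every infinite sequence in a well-order
has an infinite non-decreasing subsequence. Applying this once for each
$q\in Q$, we find among these $t$ an infinite set of \emph{checkpoints} such
that
\begin{equation}\label{eq:up}
\zeta(q,c)\le\zeta(q,c')\qquad\text{for all }q\in Q
\text{ and all checkpoints }c\le c' .
\end{equation}

\emph{Marks.} Let $v=(q,t)$ be a vertex. If $t$ precedes all checkpoints, put
$\lambda(v)=\eps$. If $t$ is a checkpoint, put $\lambda(v)=f(q)$. Otherwise let
$c$ be the last checkpoint before $t$, and put
\[
\lambda(v)=\min\{\,f(a)|k:(a,c)\leadsto_k v\,\},\qquad\min\emptyset=\eps .
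\]
All marks lie in $T$, and those at checkpoints have length $d$.

We verify \eqref{eq:mark} for an arc $v\to v'$. It is trivial if
$\lambda(v)=\eps$. Otherwise let $c$ be the last checkpoint at or before the
position of $v$. There are $a$ and $k$ with
\[
(a,c)\leadsto_k v'\qquad\text{and}\qquad\lambda(v)|\pi(v)=f(a)|k .
\]
If $v$ is at position $c$, the arc itself is such a path. If not, append the
arc to a path that attains the minimum defining $\lambda(v)$. Now if $v'$ is
not at a checkpoint, then $\lambda(v')\le f(a)|k$ by definition. If
$v'=(b,c')$ for a checkpoint $c'\ge c$, then \eqref{eq:up} and \eqref{eq:sig}
give
\[
\zeta(b,c)\le\zeta(b,c')\le\zeta(a,c)|k .
\]
The two outer words lie in $T_c$. Applying $\rho_c$ to them gives
$\lambda(v')=f(b)\le f(a)|k$. So $\lambda$ is a marking, and we have an
accepting path that matches $\mathcal K$.

($\Leftarrow$) By Lemma~\ref{lem:SE}, it suffices to show that the pre-model
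given by an accepting path has no bad trace. Suppose that $v_0,v_1,\dots$ is
one. Let $k$ be its least recurring priority, which is odd, and put
$u_i=\lambda(v_i)$. By admissibility the trace does not stay in one PF form. It
therefore passes through all later positions, and $|u_i|=d$ infinitely often.

After dropping an initial part of the trace, all priorities are at least $k$.
Then $u_{i+1}|k\le u_i|k$ by \eqref{eq:trunc} and \eqref{eq:mark}. The tree is
finite, so after dropping more, $u_i|k$ is a fixed word $u$. Its length is $k$,
because some $u_i$ has length $d$. Since $k$ is odd, $u\le u_i$ for all $i$.
Choose $i$ with $\pi(v_i)=k$. Then \eqref{eq:mark} gives $u_{i+1}\le u$, so
$u_{i+1}=u$. Likewise, $u_j=u$ implies $u_{j+1}\le u|\pi(v_j)=u$, so
$u_{j+1}=u$. All later marks thus have length $k<d$, a contradiction.

Finally, every accepting path matches some structure, because present parts
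are consistent.
\end{proof}

\begin{Exm}
For the formula $\theta$ of Proposition~\ref{prop:false}, let $p$ always hold
and always choose the disjunct $p$. The variable occurrence $Y$ is never
reached, so all priorities that are reached are even. Marking every vertex with
$0^d$ gives an accepting path.
\end{Exm}

\subsection{The Procedure and Its Complexity}

The procedure builds $H_\phi$ and computes its strongly connected components.
It answers ``satisfiable'' iff some full node lies on a cycle and is reachable
from an initial node.

\begin{Thm}\label{thm:time}
Satisfiability of closed $\nu$TL formulas of size $n$ is decidable in
deterministic time $2^{O(n\log n)}$, and also in nondeterministic space
$O(n\log n)$.
\end{Thm}

\begin{proof}
The procedure is correct by Theorem~\ref{thm:main}. Store a tree as the list in
the proof of Lemma~\ref{lem:size}, and a mark as the number of a leaf and a
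length. A node then takes $O(n\log n)$ bits. Marks can be compared directly,
since the length of the longest common prefix of two leaves is the least list
entry between them. Admissibility takes one search in $F$ for each vertex of
odd priority. Hence nodes and edges are recognized in polynomial time and space
$O(n\log n)$. The time bound now follows from Lemma~\ref{lem:size}. For the
space bound, guess the path and the cycle one node at a time.
\end{proof}

\section{Model Checking Based on the Ordered PFG}\label{sec:mc}

Let $M=(S,s_0,R,I)$ be a finite Kripke structure, with initial state $s_0$,
total transition relation $R$ and labelling $I:S\to2^{\mathcal P}$. We write
$M\models\phi$ if the labels along every infinite path from $s_0$ form a model
of $\phi$. Let $\neg\phi$ be the dual formula, which also has size $n$.

The \emph{product graph} has the nodes $(s,x)$, where $x$ is a node of
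$H_{\neg\phi}$ whose present part is true under $I(s)$. Its edges follow an
edge in each component. The node $(s,x)$ is initial if $s=s_0$ and $x$ is
initial, and it is full if $x$ is full.

\begin{Cor}
$M\models\phi$ iff the product graph has no accepting path. This can be decided
in time $|R|\cdot2^{O(n\log n)}$.
\end{Cor}

\begin{proof}
An accepting path of the product consists of a path of $M$ from $s_0$ and an
accepting path of $H_{\neg\phi}$ that matches its labels. Apply
Theorem~\ref{thm:main} and Lemma~\ref{lem:size}, and compute the strongly
connected components in linear time.
\end{proof}

\section{Lower Bounds}\label{sec:low}

This section concerns the gap between Theorem~\ref{thm:time} and the bound
claimed in \cite{LDT}. Both results use a formula of size $O(m)$ that checks a
memory of about $m\log m$ bits.

\subsection{A Formula That Checks a Memory}

Fix $m\ge2$. Position $t$ has \emph{value} $t\bmod m$ and \emph{address}
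$t\bmod(m+1)$. Each pair of a value and an address occurs exactly once in any
$m(m+1)$ consecutive positions. A structure is \emph{clocked} if the
proposition $e$ holds exactly at the positions of value $m-1$. Positions where
$w$ holds are \emph{writes}, and positions where $r$ holds are \emph{reads}. A
read \emph{sees} the last strictly earlier write with the same address, if there
is one. A write is \emph{under-read} if it is seen by a read of smaller value.
Consider the guarded formula
\[
\psi_m=\mu X.\nu Y.\Big(\nx^mY\wedge(e\vee\nx X)\wedge
\big(\neg w\vee\nx^{m+1}\nu Z.((\neg r\vee Y)\wedge(w\vee\nx^{m+1}Z))\big)\Big),
\]
which has size $3m+O(1)$.

\begin{Lem}\label{lem:mem}
A clocked structure is a model of $\psi_m$ iff only finitely many of its writes
are under-read.
\end{Lem}

\begin{proof}
Each disjunction has a literal as one argument. Consider the pre-model
generated from $(\psi_m,0)$ by choosing that literal exactly when it is true.
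Its traces occur in every pre-model on the same structure. By
Lemma~\ref{lem:SE}, the structure is a model iff this pre-model has no bad
trace, that is, no trace that passes $X$ infinitely often. Between consecutive
visits to the subformula $\nu Y.(\cdots)$, a trace can make exactly the
following moves:
\begin{enumerate}
\item advance $m$ positions, keeping the value;
\item if the value is below $m-1$, advance one position and pass $X$, raising
the value by one;
\item go from a write to a read that sees it.
\end{enumerate}
A bad trace raises the value infinitely often, so it also lowers it infinitely
often. It can do so only by move~3, each time from a new under-read write.

Conversely, suppose that infinitely many writes are under-read. Then for some
$j>j'$, infinitely many writes of value $j$ are seen by reads of value $j'$. A
trace can climb to $j$ by move~2, wait for such a write by move~1, drop to $j'$
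by move~3, and repeat forever. This trace is bad.
\end{proof}

\subsection{Size of Graphs}

Consider a finite graph with initial nodes whose edges are labelled by
conjunctions of literals. A path matches a structure if its successive labels
hold at positions $0,1,\dots$. Given a family $\mathcal F$ of sets of edges,
call an infinite path from an initial node \emph{$\mathcal F$-accepting} if the
set of edges that it uses infinitely often belongs to $\mathcal F$. Whatever the
marks are, the sets of edges that satisfy the $\nu$-path condition form a family
closed under union. So do the sets that contain an edge leaving a full node.

\begin{Thm}\label{thm:graphs}
Let $\mathcal F$ be closed under union. Suppose that an ultimately periodic
structure is a model of $\psi_m$ iff it is matched by an
$\mathcal F$-accepting path. Then the graph has at least $m^{m+1}$ nodes.
\end{Thm}

\begin{proof}
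For each of the $m^{m+1}$ maps $g$ from addresses to values, define two clocked
blocks of length $m(m+1)$. The block $W_g$ has one write at each address $a$,
of value $g(a)$, and no reads. The block $R_g$ has reads at the same positions
and no writes. By Lemma~\ref{lem:mem}, $(W_gR_g)^\omega$ is a model. Fix an
accepting path for it, and a node $x_g$ that this path visits infinitely often
at the end of a block $W_g$. A sufficiently late and long segment between two
such visits is a loop at $x_g$ that matches a word in $(R_gW_g)^+$ and uses
exactly the recurring edges.

Suppose that $x_g=x_h$ with $g\ne h$, say $h(a)<g(a)$. Follow the path for $g$
to the start of its loop, and then alternate the two loops forever. This path is
accepting, by closure under union. It matches an ultimately periodic clocked
structure that contains $W_gR_h$ infinitely often. Each occurrence has an
under-read write at address $a$, contradicting Lemma~\ref{lem:mem}.
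\end{proof}

\subsection{Time of Arbitrary Algorithms}

\begin{Thm}\label{thm:space}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] Satisfiability of closed guarded $\nu$TL formulas of size $n$ is
decidable in deterministic time $2^{O(n)}$.
\item[(b)] $\NSPACE(N)\subseteq\DTIME(2^{O(N/\log N)})$.
\end{enumerate}
\end{Thm}

\begin{proof}
(b)$\Rightarrow$(a). After renaming its symbols, write a formula of size $n$
with $N=\Theta(n\log n)$ bits. By Theorem~\ref{thm:time}, the satisfiable
formulas then form a language in $\NSPACE(N)$, and $N/\log N=O(n)$.

(a)$\Rightarrow$(b). A language in $\NSPACE(N)$ is accepted by a
nondeterministic machine $A$ with one binary tape of length $O(N)$, which
initially holds a code of the input. We construct in polynomial time a guarded
formula of size $O(N/\log N)$ that is satisfiable iff $A$ accepts. Take the
least $m=4^b$ such that the tape fits in $mb$ bits, so that $m=O(N/\log N)$, and
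pad the tape to this length. Write $\Box\chi$ for $\nu U.(\chi\wedge\nx U)$
with a fresh variable $U$.

\emph{Input.} Cut the initial tape into pieces $x_0,\dots,x_{m-1}$ of $b$ bits.
Use a proposition $p_y$ for each $y\in\{0,1\}^b$, a tuple $\iota$ of $b$
propositions, and a proposition $z$ that will hold exactly at the positions of
value $0$. The formula
\[
\mathit{Input}=
\Box\big(\neg z\vee(p_{x_0}\wedge\nx(p_{x_1}\wedge\cdots\nx p_{x_{m-1}}))\big)
\wedge\Box\bigwedge_y\big(\neg p_y\vee(\iota=y)\big)
\]
has size $O(m+b\sqrt m)=O(m)$. It forces $\iota=x_j$ at the positions of value
$j$. With these values of $\iota$, it is satisfied by letting $p_y$ hold exactly
when $\iota=y$.

\emph{Controller.} We describe a nondeterministic controller with $O(b)$ bits
of state, which takes one step per position. It counts the current value and
address, sets $e$ and $z$ accordingly, and controls $w$, $r$ and a proposition
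$\mathit{acc}$. By waiting for a suitable position it can obtain any piece $x_j$
from $\iota$, or issue a read or a write with any value and address.

Regard the tape as $m/2$ pages of $2b$ bits, each a number below $m$. To
\emph{store} $j$ in page $a$, the controller writes $j$ at address $2a$ and
$m-1-j$ at address $2a+1$. To \emph{fetch} page $a$, it guesses the content
$j'$, and issues reads of $j'$ and $m-1-j'$ at these two addresses. It works in
rounds. In a round it first stores the whole initial tape. It then simulates
$A$, remembering the state and the head position, and fetching and storing the
scanned page at each step. If $A$ accepts, it raises $\mathit{acc}$ for one
position and starts a new round.

Represent the state of the controller by propositions. Its step relation is
decidable in time polynomial in $b$, so it has a circuit of size $b^{O(1)}$.
With one more proposition for each gate, its infinite runs are described by a
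formula $\mathit{Run}=\mathit{Init}\wedge\Box\mathit{Step}$ of size $b^{O(1)}$.
Here $\mathit{Step}$ is built by $\wedge$ and $\vee$ from literals about the
current and the next position. The required formula, of size $O(m)$, is
\[
\psi_m\wedge\mathit{Input}\wedge\mathit{Run}\wedge
\nu V.\mu V'.((\mathit{acc}\wedge\nx V)\vee\nx V') .
\]
Its last conjunct says that $\mathit{acc}$ holds infinitely often.

\emph{Correctness.} If $A$ accepts, repeat an accepting computation forever and
guess every page correctly. No write is under-read, so this gives a model.
Conversely, a model is clocked and contains infinitely many complete rounds. By
Lemma~\ref{lem:mem}, one of them contains no under-read write. Every read of
this round sees a write of the same round. If a fetch guesses $j'$ where $j$ was
last stored, then $j'\ge j$ and $m-1-j'\ge m-1-j$, so $j'=j$. The round is
therefore an accepting computation of $A$.
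\end{proof}

\begin{Cor}
Statement (a) implies $\mathrm{NL}\ne\mathrm{P}$, and its negation implies
$\mathrm{P}\ne\mathrm{PSPACE}$.
\end{Cor}

\begin{proof}
If $\mathrm{NL}=\mathrm{P}$, padding gives $\DTIME(2^N)\subseteq\NSPACE(N)$,
and then (b) contradicts the time hierarchy theorem. If
$\mathrm{P}=\mathrm{PSPACE}$, then (b) holds.
\end{proof}

\noindent\emph{Remark.} Even for nondeterministic linear \emph{time}, the recent
simulation of Strassle and Subercaseaux \cite{SS} takes deterministic time
$2^{O(N/\sqrt{\log N})}$. Statement (b) asks for a faster simulation of
nondeterministic linear \emph{space}.

\section{Related Work}\label{sec:rel}

Pre-models and signatures are due to Streett and Emerson \cite{SE}. Inequality
\eqref{eq:mark} is a form of the condition on parity progress measures
\cite{EJ,Jur}. The present and future terminology and the plan of reducing both
decision problems to a path search follow \cite{LDT}. Our counterexample refers
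to the arXiv version of that paper. Its authors later studied a fragment of
$\nu$TL \cite{LDT16}, about which we make no claim.

The closest predecessor of Theorem~\ref{thm:main} is Klarlund's theorem on lazy
progress measures \cite{Kla}, in the form proved by Daviaud, Jurdzi\'nski and
Lehtinen \cite[Theorem~6]{DJL}. It labels a run of width $n$ using a tree with
at most $n$ leaves, enlarged by ``lazy'' nodes. Our words of odd length play the
role of these nodes, so the idea of labels from a small tree is not new. The
proof in \cite{DJL} extends the ranking argument of Kupferman and Vardi
\cite{KV}. It proceeds by induction on the priorities, and at each stage it
repeatedly removes safe and transient vertices while tracking the width. The
resulting condition still concerns each trace separately, and a breakpoint
construction \cite{MH} is then used to turn it into a condition on one path.

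Cai and Zhang \cite{CZ} complement parity automata with $2^{O(n\log n)}$ states
by nested rankings. Schewe and Varghese \cite{SV} obtain much sharper bounds
than Lemma~\ref{lem:size}. They guess a flattened nested history tree and
update its labels deterministically, as we do between checkpoints. Both
constructions use breakpoints. In our proof the choice of checkpoints, which is
the argument of Dickson's lemma \cite{Dickson}, replaces both the decomposition
and the breakpoints. The tree is small because one position has only $n$
signatures, and \eqref{eq:up} lets all marks return to leaves at the same time.

The splicing argument of Theorem~\ref{thm:graphs} is that of Michel
\cite{Michel} and L\"oding \cite{Loeding}, applied here to a formula of linear
size. Keeping a number together with its complement, as in
Theorem~\ref{thm:space}, is a device familiar from Lipton's lower bound for
vector addition systems \cite{Lipton}. We know of no earlier statement of
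Theorem~\ref{thm:space}.

\section{Conclusion}\label{sec:con}

The $\nu$-path characterization of \cite{LDT} is false. With words from a small
tree as marks, a characterization of the same kind holds for all closed formulas
and has a short proof. It decides satisfiability in time $2^{O(n\log n)}$. The
order of this exponent is optimal for graphs that describe all models by a
condition closed under union. Whether another method reaches $2^{O(n)}$ is not
settled here, and is the same question as whether nondeterministic linear space
can be simulated in deterministic time $2^{O(N/\log N)}$.

\end{document}
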